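\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\e}{\mathrm e}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\const}{\mathrm{const}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Pulsatile Endocrine Regulation with a Releasable Hormone Pool: Sharp Slope Bounds for Global Convergence under Sparse and Dense Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A three-hormone loop with amplitude- and frequency-modulated feedback and a releasable hormone pool is known to have a unique 1-cycle, whose pulses become weaker and more frequent as pool replenishment declines. We determine when this aging law governs every solution. The pool is shown to satisfy dissipation inequalities of circle and Popov type for arbitrary monotone release laws with bounded slopes. For inter-pulse intervals of at least seven times the largest time constant of the cascade, this yields the exact worst-case bound on the two modulation slopes. Below the bound, all solutions converge to the 1-cycle and obey the aging law. Above it, some admissible system has a stable 2-cycle and, if frequency modulation is allowed, reverses the law. As the intervals tend to zero, with the pool degradation rate bounded, the sharp bound is given by the Hurwitz limit of the continuous Goodwin oscillator. For arbitrary intervals and sufficiently weak frequency modulation, a frequency-domain criterion is obtained. It is sharp for testosterone kinetics at a physiological pulse period.
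\end{abstract}

\section{Introduction}

A pulse-modulated controller chooses both the size and the timing of its actions~\cite{GC98}. When all pulses are positive, the closed loop has no equilibrium, and its nominal regime is a periodic solution. The properties of that solution describe the system only to the extent that other solutions approach it.

Testosterone (Te) regulation is a natural example. Pulses of gonadotropin-releasing hormone (GnRH) drive the secretion of luteinizing hormone and then of Te, which inhibits further GnRH release. In older men, the pulses are smaller and more frequent~\cite{VKL09}. The loop is modeled by the Impulsive Goodwin's Oscillator (IGO)~\cite{Aut09,PRM24}.

Proskurnikov and Medvedev~\cite{PM26} added a releasable GnRH pool to the IGO. They proved that the model has exactly one 1-cycle, that is, a periodic solution with one pulse per period, and that its dose and period fall with the replenishment rate. We call this dependence the \emph{aging law}. Their theorem does not say whether any other solution obeys the law. The question matters because even the IGO can be bistable or chaotic~\cite{ZCM12}.

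The available stability theory is mostly local. The Jacobian of the pool model is computed in~\cite{PM26}, and exact local conditions for the third-order IGO are given in~\cite{MPZ25}. Sufficient conditions for global attractivity are found in~\cite{MP26} for a scalar plant without a pool, where the return map is one-dimensional. In the model of~\cite{PM26}, that map has dimension four. Moreover, the pool creates a positive feedback path, since a longer pause leaves more hormone for the next pulse.

Our approach is that of absolute stability. The inequalities we use are classical for memoryless nonlinearities~\cite{Popov,JL64}. Related methods have been applied to pulse-modulated systems~\cite{GC98} and to continuous cyclic networks~\cite{AS06}. The new step is to prove such inequalities for the pool, which is a dynamic nonlinearity defined by an arbitrary monotone function of two variables. One of our two storage functions resembles those built from the anhysteresis curve of a Duhem operator in~\cite{JOA12}.

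There are three contributions. First, for well-separated pulses, we find the exact bound on the modulation slopes below which every admissible system converges globally, and we show that the aging law can be reversed above it. Secondly, we find the asymptotically exact bound for closely spaced pulses. Thirdly, for any spacing and weak frequency modulation, we obtain a frequency-domain criterion and a test of its sharpness. Throughout, sharpness refers to a class of systems with given slope bounds. An individual system may converge beyond the bound.

\section{Model equations}

\paragraph{Downstream cascade.}
We use the model of~\cite{PM26}. Between pulses, the concentrations $X\in\R_+^3$ obey $\dot X=AX$, $y=CX$, and a dose $\lambda$ adds $B\lambda$ to $X$. Here
\[
A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\ 0&g_2&-a_3\end{bmatrix},\qquad
B=\begin{bmatrix}\beta\\0\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&1\end{bmatrix},
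\]
and all parameters are positive. The cascade is fixed throughout. Denote
\[
a\triangleq\min(a_1,a_2,a_3),\qquad b\triangleq\beta g_1g_2,\qquad h(t)\triangleq C\e^{At}B.
\]

\paragraph{Pool, release and timing.}
Between pulses, the pool level obeys $\dot x=v-a_rx$, with replenishment rate $v>0$ and degradation rate $a_r>0$. Let $x_k,X_k,y_k$ be the values just before the pulse at time $t_k$. Then
\begin{equation}\label{eq:model}
\begin{gathered}
\lambda_k=F(x_k,y_k),\qquad T_k=t_{k+1}-t_k=\Phi(y_k),\\
x_{k+1}=\e^{-a_rT_k}(x_k-\lambda_k)+\frac v{a_r}\bigl(1-\e^{-a_rT_k}\bigr),\qquad
X_{k+1}=\e^{AT_k}(X_k+B\lambda_k).
\end{gathered}
\end{equation}
The functions $F:\R_+^2\to\R_+$ and $\Phi:\R_+\to(0,\infty)$ are $C^1$ and satisfy the conditions of~\cite{PM26}:
\begin{equation}\label{eq:mono}
F(0,\theta)=0,\qquad 0<F_\xi(\xi,\theta)\le1,\qquad F_\theta(\xi,\theta)\le0,\qquad \Phi'(\theta)\ge0.
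\end{equation}

\paragraph{Slope bounds.}
For $K,L\ge0$ and $T,v>0$, let $\cC(K,L,T,v)$ be the class of triples $(F,\Phi,a_r)$ satisfying~\eqref{eq:mono} and
\[
|F_\theta(\xi,\theta)|\le K\quad\text{for }\xi\le v/a_r,\qquad \Phi'\le L,\qquad \Phi(0)=T.
\]
Thus $T$ is the shortest possible interval. The function $\Phi$ need not be bounded, and $F$ need not have any special form. A product law $F=\xi\bar F(\theta)$ has $K=(v/a_r)\sup|\bar F'|$.

\section{1-cycles: Global Attractivity and the Aging Law}

A 1-cycle is a fixed point $(x^*,X^*)$ of~\eqref{eq:model}. Its output, dose and period are denoted by $y^*,\lambda^*,T^*$.

\begin{proposition}[{\cite[Theorem 1]{PM26}}]\label{prop:PM}
Under~\eqref{eq:mono}, there is exactly one positive 1-cycle. Its dose is strictly increasing in $v$. Its period is nondecreasing in $v$, and strictly increasing if $\Phi$ is.
\end{proposition}

The 1-cycle is \emph{globally attracting} if $(x_k,X_k)\to(x^*,X^*)$ for every initial state in $\R_+^4$. A cycle is called \emph{stable} if it is a locally exponentially stable periodic orbit of~\eqref{eq:model}.

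\subsection{Sparse pulses}

Introduce
\begin{align*}
\eta&\triangleq\sum_{n\ge1}(-1)^{n-1}h(nT)=C(\e^{-AT}+I)^{-1}B,\\
\zeta&\triangleq-\sum_{n\ \mathrm{odd}}h'(nT)=-CA(\e^{-AT}-\e^{AT})^{-1}B,
\end{align*}
and the gain
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq(2K+vL)\,\eta+vLT\,\zeta .
\end{equation}
Our main result identifies $\Gamma=1$ as the boundary of global convergence.

\begin{theorem}\label{thm:sparse}
\leavevmode
\begin{enumerate}
\item If $aT\ge7$ and $\Gamma<1$, then the 1-cycle is globally attracting for every triple in $\cC(K,L,T,v)$.
\item If $\Gamma>1$, with $T>0$ arbitrary, then for every sufficiently small $a_r$ the class contains a triple $(F,\Phi,a_r)$ for which a stable 1-cycle coexists with a stable 2-cycle. If also $L>0$, the triple can be chosen so that, at some rate $v_1<v$, it has a stable 2-cycle whose mean dose and mean interval both exceed those of the stable 1-cycle at rate $v$.
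\end{enumerate}
\end{theorem}

\begin{remark}[Effect of the pool]
For $L=0$, the bound is $2K\eta<1$. Without a pool, a multiplier of the 1-cycle reaches $-1$ only at the slope $1/\eta$~\cite{MPZ25}. The factor two arises because hormone withheld from one pulse can be added to the next.
\end{remark}

\subsection{Dense pulses}

For $\kappa\ge0$, the matrix $A-\kappa BC$ is Hurwitz exactly when
\[
\kappa<\kappa_H\triangleq(a_1+a_2)(a_1+a_3)(a_2+a_3)/b .
\]
This is the local stability limit of the continuous Goodwin oscillator. It is also the limit of global convergence in~\eqref{eq:model} as $T\to0$.

\begin{theorem}\label{thm:dense}
\leavevmode
\begin{enumerate}
\item For each $\kappa_0\in(0,\kappa_H)$ and $\bar a>0$, there is $\bar T>0$ with the following property. If $T\le\bar T$ and $K+vL\le\kappa_0T$, then the 1-cycle is globally attracting for every triple in $\cC(K,L,T,v)$ with $a_r\le\bar a$.
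\item For each $\kappa_0>\kappa_H$, there is $\bar T>0$ with the following property. If $T\le\bar T$ and $K+vL\ge\kappa_0T$, then the class contains triples, with arbitrarily small $a_r$, whose 1-cycle is unstable and not globally attracting.
\end{enumerate}
\end{theorem}

The number $\bar T$ does not depend on $v$, $F$ or $\Phi$. In particular, statement 1 covers both pools that are emptied by every pulse and pools that store arbitrarily many doses.

\subsection{Arbitrary spacing and weak frequency modulation}

Let $H(z)\triangleq\sum_{n\ge1}h(nT)z^{-n}$, and let $q_1\ge q_2\ge q_3$ be the numbers $\e^{-a_iT}$ in decreasing order. If $\eta>0$, define $\rho_1,\rho_2>0$ by
\[
\rho_1\rho_2=q_1q_2q_3,\qquad \rho_1-\rho_2=h(T)/\eta-1-q_1-q_2-q_3 .
\]

\begin{theorem}\label{thm:freq}
\leavevmode
\begin{enumerate}
\item Suppose that $K,T>0$ and, for some $q\in[0,1)$,
\begin{equation}\label{eq:JL}
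\operatorname{Re}\bigl[(1-q/z)(1+2KH(z))\bigr]>0\qquad\text{for all }|z|=1 .
\end{equation}
Then for all $v,a_r>0$ there is $L>0$ such that the 1-cycle is globally attracting whenever $(F,\Phi,a_r)\in\cC(K,L,T,v)$ and the replenishment rate lies in $(0,v]$.
\item Suppose that $\eta>0$, $\rho_1<1$, $\rho_2<1$, and
\begin{equation}\label{eq:test}
\frac{\rho_1}{1-\rho_1}+\frac{q_2}{1+q_2}+\frac{q_3}{1+q_3}\le\frac12 .
\end{equation}
Then~\eqref{eq:JL} holds with $q=q_1$ whenever $2K\eta<1$. By Theorem~\ref{thm:sparse}, this bound on $K$ is sharp.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:JL} is a criterion of Jury--Lee type~\cite{JL64} with the slope doubled.

\subsection{The aging law for all solutions}

The hypotheses of statement 1 in Theorems~\ref{thm:sparse} and~\ref{thm:dense} are preserved when $v$ decreases. (For $aT\ge7$, the function $h$ is decreasing on $[T,\infty)$, so $\eta,\zeta>0$.) Proposition~\ref{prop:PM} therefore gives the following.

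\begin{corollary}\label{cor:aging}
Let a triple be covered by statement 1 of Theorem~\ref{thm:sparse}, \ref{thm:dense} or~\ref{thm:freq}, and let $0<v_1<v_2\le v$. Then any solution at rate $v_1$ and any solution at rate $v_2$ satisfy
\[
\lim_k\lambda_k^{(1)}<\lim_k\lambda_k^{(2)},\qquad \lim_kT_k^{(1)}\le\lim_kT_k^{(2)} .
\]
The second inequality is strict if $\Phi$ is strictly increasing.
\end{corollary}

\begin{remark}[Reversal of the aging law]
For $aT\ge7$ and $L>0$, the value $\Gamma=1$ is thus also the exact boundary of the aging law. Above it, a system with a lower supply can sustain stronger and rarer pulses on average, although its 1-cycle still obeys Proposition~\ref{prop:PM}.
\end{remark}

\section{Example}

Take the Te kinetics used in~\cite{PM26}: $a_1=0.46$, $a_2=0.0114$ and $a_3=0.0115$ (in $\mathrm{min}^{-1}$). Let $T=87.6$ min, the interval reached in the simulation reported there. Then
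\[
q_1\approx0.3684,\qquad q_2\approx0.3652,\qquad q_3<10^{-17},\qquad h(T)/\eta\approx1.886 .
\]
Hence $\rho_1\approx0.153$ and $\rho_2<10^{-17}$, and the left side of~\eqref{eq:test} is about $0.448$. So $K=1/(2\eta)$ is the exact bound under sufficiently weak frequency modulation.

At constant period, $y^*=\lambda^*H(1)$, and the bound has the dimensionless form
\[
Ky^*/\lambda^*<H(1)/(2\eta)\approx2.37 .
\]
This example does not cover the wider modulation range, from 60 to 100 min, simulated in~\cite{PM26}.

\section*{Conclusions}

A releasable pool with a monotone release law is dissipative, which makes a global analysis of the pulsatile loop possible. For sparse pulses, one inequality, linear in the two modulation slopes, separates global convergence and the aging law from possible bistability and reversal. For dense pulses, the Hurwitz limit is the asymptotic boundary of global convergence. The case $\Gamma=1$ and the sharp bound for intermediate spacing with strong frequency modulation remain open.

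\section{Proofs}

\subsection{Preliminaries}

Fix a solution and write
\[
e_k=y_k-y^*,\qquad d_k=\lambda_k-\lambda^*,\qquad Z_k=X_k-X^*,\qquad \|e\|_N^2=\sum_{k=0}^Ne_k^2 .
\]
The symbol $\const$ denotes a number that may depend on the solution but not on $N$.

The solution is bounded, since $\lambda_k\le x_k\le\max(x_0,v/a_r)$ and $T_k\ge T$. As long as $x_k>v/a_r$, the doses are bounded away from zero. The identity
\[
x_{k+1}-v/a_r=\e^{-a_rT_k}(x_k-v/a_r-\lambda_k)
\]
then shows that $x_k$ enters $[0,v/a_r]$ and stays there. Discarding finitely many pulses, we assume that all $x_k$ lie in this interval, as does $x^*$. Functions of $\xi\in[0,v/a_r]$ are extended to $\xi\in\R$ by their values at the endpoints.

For fixed $y_k$, the map $x_k\mapsto x_{k+1}$ is nondecreasing, with slope at most $\e^{-a_rT}<1$. Hence $e_k\to0$ implies $x_k\to x^*$ and then $X_k\to X^*$. It thus suffices to prove that $e\in\ell^2$.

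\paragraph{A storage function.}

\begin{lemma}\label{lem:V}
Let $J\ni y^*$ be a compact interval and $\kappa>0$. Let $U:\R\times J\to\R$ be nondecreasing and 1-Lipschitz in $\xi$, and nonincreasing and $\kappa$-Lipschitz in $\theta$, with $U(x^*,y^*)=0$. Then there is a convex function $V\ge0$ with $V(x^*)=0$ such that, for every $\sigma$ between $0$ and $U(\xi,\theta)$,
\begin{equation}\label{eq:V}
\begin{aligned}
V(\xi)-V(\xi-\sigma)&\ge\sigma(\theta-y^*)+\frac1\kappa\int_{\xi-\sigma}^{\xi}U(s,\theta)\,ds\\
&\ge\sigma(\theta-y^*)+\frac{\sigma U(\xi,\theta)-\sigma^2/2}{\kappa}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The function $\Theta(\xi,\theta)=\theta-y^*+U(\xi,\theta)/\kappa$ is nondecreasing in both arguments and vanishes at $(x^*,y^*)$. Define the nondecreasing function
\[
\vartheta(\xi)=\begin{cases}
\sup\bigl(\{0\}\cup\{\Theta(\xi,\theta):U(\xi,\theta)>0\}\bigr),&\xi\ge x^*,\\
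\inf\bigl(\{0\}\cup\{\Theta(\xi,\theta):U(\xi,\theta)<0\}\bigr),&\xi<x^*.
\end{cases}
\]
We claim that $\vartheta\ge\Theta$ where $U>0$, and $\vartheta\le\Theta$ where $U<0$. Let $\xi\ge x^*$. The first claim holds by definition. If $U(\xi,\theta)<0$, then $\theta$ exceeds $y^*$ and every $\theta'$ with $U(\xi,\theta')>0$, so the second follows from the monotonicity of $\Theta$. The case $\xi<x^*$ is symmetric.

Put $V(\xi)=\int_{x^*}^\xi\vartheta(s)\,ds$. By the Lipschitz condition in $\xi$, the value $U(s,\theta)$ has the sign of $\sigma$ for all $s$ strictly between $\xi-\sigma$ and $\xi$. Integrating the claim gives the first inequality in~\eqref{eq:V}. The same Lipschitz condition gives the second.
\end{proof}

\paragraph{An inequality of circle type.}

\begin{lemma}\label{lem:circle}
Let $\kappa=K+vL>0$ and $u_k=d_k-v(T_k-T^*)$. Then
\[
\sum_{k=0}^N\Bigl(u_ke_k+\frac{u_k^2}{2\kappa}\Bigr)\le\const .
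\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:V} to $U=F-\lambda^*-v(\Phi-T^*)$, with $J$ containing all $y_k$. Then $u_k=U(x_k,y_k)$. It suffices to show that
\begin{equation}\label{eq:step}
V(x_k)-V(x_{k+1})\ge u_ke_k+u_k^2/(2\kappa).
\end{equation}
Set $p=x_k-x^*-d_k$ and $q=v(T_k-T^*)$, so that $x_k-u_k=x^*+p+q$. The function
\[
x^\circ(t)=\e^{-a_rt}(x^*-\lambda^*)+\frac v{a_r}(1-\e^{-a_rt})
\]
has derivative in $[0,v]$, and $x^\circ(T^*)=x^*$. Hence
\[
x_{k+1}-x^*=\e^{-a_rT_k}p+q',
\]
where $q'=x^\circ(T_k)-x^\circ(T^*)$ lies between $0$ and $q$.

If $pq\ge0$, then $x_{k+1}$ lies between $x^*$ and $x_k-u_k$. So $V(x_{k+1})\le V(x_k-u_k)$, and~\eqref{eq:V} with $\sigma=u_k$ gives~\eqref{eq:step}.

Let $p<0<q$, so that $e_k>0$. If $x_k\ge x^*$, then~\eqref{eq:mono} gives $d_k\le x_k-x^*$, contradicting $p<0$. Thus $x_k<x^*$ and $u_k\le d_k\le0$. Also $U(x^*,y_k)\le-q$. Use~\eqref{eq:V} with $(\xi,\sigma)=(x_k,d_k)$ and with $(\xi,\sigma)=(x^*,-q)$:
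\[
V(x_k)-V(x^*+p)\ge d_ke_k+\frac{d_k^2/2-qd_k}{\kappa},\qquad
-V(x^*+q)\ge-qe_k+\frac{q^2}{2\kappa}.
\]
Since $x_{k+1}-x^*\in[p,q]$, we have $V(x_{k+1})\le V(x^*+p)+V(x^*+q)$. Adding the inequalities gives~\eqref{eq:step}. The case $q<0<p$ is symmetric.
\end{proof}

\paragraph{An inequality of Popov type.}
Introduce
\[
\psi(t)=\frac{\e^{a_rt}-1}{a_r},\qquad \Psi=\psi\circ\Phi,\qquad G(\xi,\theta)=\frac{F(\xi,\theta)}{\Psi(\theta)} .
\]
The function $G$ plays the role of a secretion rate. The pool equation reads
\begin{equation}\label{eq:rate}
x_{k+1}-x_k=\e^{-a_rT_k}\Psi(y_k)\bigl(v-a_rx_k-G(x_k,y_k)\bigr).
\end{equation}
In particular, $G^*\triangleq G(x^*,y^*)=v-a_rx^*$. Furthermore,
\begin{equation}\label{eq:Gslope}
0\le-G_\theta\le K/\Psi+GL(a_r+1/\Psi).
\end{equation}
Put $\omega_k=G(x_k,y_k)-G^*$ and $\omega_k^+=G(x_{k+1},y_k)-G^*$.

\begin{lemma}\label{lem:popov}
Let $x_k\le\bar x\le v/a_r$ for all $k$, and let $|G_\theta|\le\nu$ on $[0,\bar x]\times\R_+$, where $\nu>0$. Then
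\[
\sum_{k=1}^N\Bigl(\omega_k(y_k-y_{k-1})+\frac{(\omega_k-\omega_{k-1}^+)^2+(\omega_k-\omega_k^+)^2}{2\nu}\Bigr)\le\const .
\]
\end{lemma}

\begin{proof}
Set $G(\xi,\theta)=G(\xi,0)$ for $\theta<0$. The equation $G(\xi,\theta)+a_r\xi=v$ has a unique root $\hat\xi(\theta)\in(0,v/a_r)$, which is continuous and nondecreasing in $\theta$. Thus $\hat G(\theta)\triangleq G(\hat\xi(\theta),\theta)=v-a_r\hat\xi(\theta)$ is nonincreasing. Choose $Y\ge\sup_k(y_k+|\omega_k-\omega_k^+|/\nu)$ and define
\[
W(\xi,\theta)=\int_{-Y}^\theta\bigl(\hat G(s)-G(\xi,s)\bigr)_+ds+\int_\theta^Y\bigl(G(\xi,s)-\hat G(s)\bigr)_+ds+\int_0^\theta\bigl(G^*-\hat G(s)\bigr)ds .
\]
Then $W_\theta=G^*-G$. So $W$ is convex in $\theta$ with a $\nu$-Lipschitz derivative, which gives
\begin{equation}\label{eq:W1}
W(x_k,y_{k-1})-W(x_k,y_k)\ge\omega_k(y_k-y_{k-1})+(\omega_k-\omega_{k-1}^+)^2/(2\nu).
\end{equation}

By~\eqref{eq:rate}, $\hat\xi(y_k)$ is the fixed point of the nondecreasing contraction $x_k\mapsto x_{k+1}$. Hence $x_{k+1}$ lies between $x_k$ and $\hat\xi(y_k)$. Suppose that $x_k\ge x_{k+1}\ge\hat\xi(y_k)$. The other case is symmetric, with the first two integrals exchanging roles.

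For $\theta=y_k$, the first integral vanishes at both $\xi=x_k$ and $\xi=x_{k+1}$. For $s\ge y_k$, both $\hat G(s)$ and $G(x_{k+1},s)$ are at most $G(x_{k+1},y_k)$. The integrands of the second integral at $x_k$ and $x_{k+1}$ therefore differ by
\[
\bigl(G(x_k,s)-\max\{G(x_{k+1},s),\hat G(s)\}\bigr)_+\ge\bigl(\omega_k-\omega_k^+-\nu(s-y_k)\bigr)_+ .
\]
Integration gives $W(x_k,y_k)-W(x_{k+1},y_k)\ge(\omega_k-\omega_k^+)^2/(2\nu)$. Add this to~\eqref{eq:W1} and sum over $k$. The left side telescopes, and $W$ is bounded along the solution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

We start with statement 1. Increasing $K$ if necessary, assume that $3/4\le\Gamma<1$. With $\kappa$ and $u_k$ from Lemma~\ref{lem:circle}, put $w_k=e_k+u_k/\kappa$. The lemma says that
\begin{equation}\label{eq:w}
\|w\|_N^2\le\|e\|_N^2+\const .
\end{equation}
We will express $e$ through past values of $e$ and $w$, with coefficients that are largest when all intervals equal $T$.

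\paragraph{The output equation.}
Write $T_j-T^*=\ell_je_j$ with $\ell_j\in[0,L]$. Then $d_j=\kappa w_j-(\kappa-v\ell_j)e_j$. We also have
\[
Z_{j+1}=\e^{AT_j}(Z_j+Bd_j)+(\e^{AT_j}-\e^{AT^*})(X^*+B\lambda^*),\qquad X^*+B\lambda^*=\lambda^*\sum_{n\ge0}\e^{AnT^*}B.
\]
Let $f=-h'$, and let $\langle\cdot\rangle_j$ denote the average over $t$ between $T_j$ and $T^*$. Solving the recursion gives
\begin{equation}\label{eq:conv}
e_k=o_k+\sum_{j<k}\bigl[\kappa h(t_k-t_j)w_j-\varphi_j(t_k-t_{j+1})e_j\bigr],
\end{equation}
where $o_k=C\e^{A(t_k-t_0)}Z_0$ decays exponentially and
\[
\varphi_j(s)=(\kappa-v\ell_j)h(T_j+s)+\lambda^*\ell_j\Bigl\langle\sum_{n\ge0}f(t+nT^*+s)\Bigr\rangle_j .
\]

Set $\alpha=2/T$ and $\mu=\e^{-2}$. For a pair $j<k$, put $i=k-j-1$ and $s_r=t_{j+1+r}-t_{j+1}$, and define
\[
\cA[\phi](t)=\sum_{r=0}^i(-1)^r\e^{\alpha s_r}\phi(t+s_r).
\]
Multiply~\eqref{eq:conv} at index $n$ by $(-1)^{k-n}\e^{-\alpha(t_k-t_n)}$ and sum over $n=0,\dots,k$. The result is
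\begin{equation}\label{eq:filtered}
e_k=\tilde o_k+\sum_{j<k}(-1)^i\e^{-\alpha s_i}\Bigl\{\kappa\,\cA[h](T_j)\,w_j-\bigl(\cA[\varphi_j](0)-\e^{-\alpha T_j}\bigr)e_j\Bigr\},\qquad\tilde o\in\ell^2 .
\end{equation}

\paragraph{A cone of kernels.}
Let $\cK$ consist of the $C^1$ functions $\phi$ on $[T,\infty)$ for which $\tilde\phi(t)=\e^{\alpha t}\phi(t)$ is nonnegative, nonincreasing and convex, and satisfies $\tilde\phi(t+T)\le\tilde\phi(t)/4$. This set is closed under positive combinations and under the shifts $\phi(\cdot+s)$, $s\ge0$. We claim that
\begin{equation}\label{eq:cone}
h\in\cK,\qquad f-\alpha h\in\cK .
\end{equation}
Since $h$ is a convolution of three exponentials,
\[
h(t)=bt^2\int_{\substack{p_1,p_2\ge0\\ p_1+p_2\le1}}\e^{-t(p_1a_1+p_2a_2+(1-p_1-p_2)a_3)}\,dp_1dp_2 .
\]
So it suffices to check~\eqref{eq:cone} when $\tilde h=t^2\e^{-\rho t}$ with $\rho T\ge aT-2\ge5$. Note that $\e^{\alpha t}(f-\alpha h)=-\tilde h'$. The functions $-\tilde h'$, $\tilde h''$, $-\tilde h'''$ are positive multiples of
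\[
\rho t-2,\qquad(\rho t)^2-4\rho t+2,\qquad(\rho t)^2-6\rho t+6,
\]
respectively, and these are positive for $\rho t\ge5$. For $t\ge T$, a shift by $T$ multiplies $\tilde h$ by at most $4\e^{-5}$ and $-\tilde h'$ by at most $\frac{16}3\e^{-5}$. Both factors are less than $1/4$, which proves~\eqref{eq:cone}.

Consequently, $\cK$ also contains $f$, the function $Tf-h=T(f-\alpha h)+h$, and
\[
\varphi(t)\triangleq Kh(t)+vLT\sum_{n\ge0}f(t+nT).
\]

Let $\cA_i^\circ[\phi]$ be the value of $\cA[\phi](T)$ for the uniform grid $s_r=rT$, and let $\Delta=\alpha(s_i-iT)\ge0$. Every $\phi\in\cK$ has the following properties:
\begin{enumerate}
\item[(a)] $\e^{\alpha t}\cA[\phi](t)$ is nonnegative and nonincreasing for $t\ge T$;
\item[(b)] $\cA_i^\circ[\phi]\ge\mu\bigl(\tilde\phi(T)-\tilde\phi(2T)\bigr)\ge\frac34\phi(T)$;
\item[(c)] $\cA[\phi](T)\le(1+\Delta/2)\,\cA_i^\circ[\phi]$.
\end{enumerate}
Indeed, $\e^{\alpha t}\cA[\phi](t)=\sum_r(-1)^r\tilde\phi(t+s_r)$. This sum and its derivative are alternating sums with terms of nonincreasing modulus, which gives (a) and (b). For the same reason, the derivative of $\cA[\phi](T)$ with respect to any one gap $s_r-s_{r-1}\ge T$ has modulus at most $\mu|\tilde\phi'(2T)|$. By convexity and (b),
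\[
\mu|\tilde\phi'(2T)|\le\mu\bigl(\tilde\phi(T)-\tilde\phi(2T)\bigr)/T\le\cA_i^\circ[\phi]/T .
\]
The gaps exceed $T$ by $T\Delta/2$ in total, so (c) follows.

\paragraph{Bounds on the coefficients.}
Since $\e^{-\alpha s_i}=\mu^i\e^{-\Delta}$, properties (a) and (c) give
\begin{equation}\label{eq:coef1}
0\le\e^{-\alpha s_i}\cA[h](T_j)\le\mu^i\cA_i^\circ[h].
\end{equation}

Next, let $\delta=\alpha(T_j-T)$, $\delta^*=\alpha(T^*-T)$, and $m(\delta)=\int_0^1\e^{-s\delta}ds$. By convexity,
\[
m(\delta)\le(1+\e^{-\delta})/2=1-\delta m(\delta)/2 .
\]
Applied to $\delta^*$, this yields $T^*m(\delta^*)=T(1+\delta^*/2)m(\delta^*)\le T$. The pool balance gives $\lambda^*\le vT^*$. By Chebyshev's inequality for oppositely ordered functions,
\[
\lambda^*\bigl\langle\e^{-\alpha(t-T)}\bigr\rangle_j=\lambda^*\int_0^1\e^{-s\delta}\e^{-(1-s)\delta^*}ds\le vT^*m(\delta)m(\delta^*)\le vT\,\frac{1+\e^{-\delta}}2 .
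\]
Property (a) gives $\cA[h](T_j)\le\e^{-\delta}\cA[h](T)$ and $\cA[f](t+nT^*)\le\e^{-\alpha(t-T)}\cA[f](T+nT)$. Therefore,
\[
0\le\cA[\varphi_j](0)\le\frac{1+\e^{-\delta}}2\Bigl[(\kappa-v\ell_j)\cA[h](T)+v\ell_jT\sum_{n\ge0}\cA[f](T+nT)\Bigr].
\]
The bracket is nondecreasing in $\ell_j$, because $Tf-h\in\cK$. At $\ell_j=L$, it equals $\cA[\varphi](T)$. Writing $M_i=\cA_i^\circ[\varphi]$ and using (c), we obtain
\begin{equation}\label{eq:two}
-\mu\le\cA[\varphi_j](0)-\e^{-\alpha T_j}\le\frac{1+\e^{-\delta}}2\Bigl(1+\frac\Delta2\Bigr)M_i-\mu\e^{-\delta}.
\end{equation}

The definitions of $\eta$ and $\zeta$ give
\begin{equation}\label{eq:Galt}
\Gamma=\sum_{r\ge0}(-1)^r(\kappa h+\varphi)\bigl((r+1)T\bigr).
\end{equation}
The terms decrease in modulus and $\kappa h\le\varphi$, so $3/4\le\Gamma\le2\varphi(T)$. By (b), $M_i\ge9/32>2\mu$. Hence the right side of~\eqref{eq:two} is largest at $\delta=0$, where it equals
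\[
M_i-\mu+\Delta M_i/2\le(1+\Delta)(M_i-\mu).
\]
Also $\mu\le M_i-\mu$. Since $(1+\Delta)\e^{-\Delta}\le1$, we conclude that
\begin{equation}\label{eq:coef2}
\e^{-\alpha s_i}\bigl|\cA[\varphi_j](0)-\e^{-\alpha T_j}\bigr|\le\mu^i(M_i-\mu).
\end{equation}

\paragraph{Convergence.}
The bounds~\eqref{eq:coef1} and~\eqref{eq:coef2} depend only on $i=k-j-1$. Since $\mu^i\cA_i^\circ[\phi]=\sum_{r\le i}(-1)^r\mu^{i-r}\phi((r+1)T)$, identity~\eqref{eq:Galt} gives
\[
\sum_{i\ge0}\mu^i\bigl(\kappa\cA_i^\circ[h]+M_i-\mu\bigr)=\frac{\Gamma-\mu}{1-\mu}<1 .
\]
Apply Young's convolution inequality to~\eqref{eq:filtered} and use~\eqref{eq:w}:
\[
\|e\|_N\le\const+\frac{\Gamma-\mu}{1-\mu}\,\|e\|_N .
\]
Thus $e\in\ell^2$, and statement 1 is proved.

\paragraph{Sharpness and reversal.}
Let $\Gamma>1$. Fix a nondecreasing $C^1$ function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[vT/2,\infty)$. We seek a system of the form
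\[
\Phi(\theta)=T+LS(\theta),\qquad F(\xi,\theta)=\xi-K\chi(\xi)S(\theta),
\]
where $S:\R_+\to[0,\varepsilon]$ is $C^1$, $S(0)=0$, and $0\le S'\le1$. For small $\varepsilon>0$, it belongs to the class. A pulse with $x_k\ge vT/2$ leaves exactly $KS(y_k)$ in the pool. We first prescribe periodic values of $S(y_k)$ and compute the resulting periodic regimes in the limit $a_r=0$.

Let $S(y_k)$ alternate between $0$ and $\varepsilon$. The respective doses are $\lambda'=vT+(K+vL)\varepsilon$ and $\lambda''=vT-K\varepsilon$, and the period is $\Pi=2T+L\varepsilon$. The respective outputs are
\begin{align*}
y'&=\sum_{n\ge0}\bigl[\lambda''h(T+L\varepsilon+n\Pi)+\lambda'h(\Pi+n\Pi)\bigr],\\
y''&=\sum_{n\ge0}\bigl[\lambda'h(T+n\Pi)+\lambda''h(\Pi+n\Pi)\bigr].
\end{align*}
If instead $S(y_k)\equiv s\varepsilon$, the interval is $T^{(s)}=T+sL\varepsilon$, the dose is $vT^{(s)}$, and the output is $y^{(s)}=vT^{(s)}\sum_{n\ge1}h(nT^{(s)})$. Taylor expansion gives
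\[
y''-y'=\Gamma\varepsilon+O(\varepsilon^2),\qquad y^{(1/2)}=(y'+y'')/2+O(\varepsilon^2).
\]
Since $\Gamma>1$, we can fix a small $\varepsilon$, and then $s<1/2$ close to $1/2$, so that
\begin{equation}\label{eq:room}
y^{(s)}-y'>s\varepsilon,\qquad y''-y^{(s)}>(1-s)\varepsilon .
\end{equation}
The alternating regime has mean interval $T^{(1/2)}$ and mean dose $vT^{(1/2)}$. If $L>0$, both strictly exceed their counterparts in the constant regime.

Now take $a_r>0$ small, keeping the prescribed values of $S(y_k)$. The intervals do not change, and the doses and outputs change continuously. So all the strict inequalities persist, and the pre-pulse pool levels exceed $vT/2$. By~\eqref{eq:room}, there is an admissible $S$ that equals $0$, $s\varepsilon$ and $\varepsilon$ in neighborhoods of $y'$, $y^{(s)}$ and $y''$, respectively. Both regimes are then solutions of~\eqref{eq:model}.

Near either solution, the intervals and the post-pulse pool levels do not depend on the state. A perturbation of the pool thus disappears after one pulse, and a perturbation of $X$ then decays according to $\dot X=AX$. Both cycles are therefore stable. The 2-cycle persists under a small decrease of $v$, with the same intervals and nearby doses. This proves statement 2.\hfill$\blacksquare$

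\subsection{Proof of Theorem~\ref{thm:dense}}

We start with statement 1. Fix $\kappa_1\in(\kappa_0,\kappa_H)$. The constants $c$, those implied by $O(\cdot)$, and the required smallness of $T$ depend only on the cascade, $\kappa_0$, $\kappa_1$ and $\bar a$.

\paragraph{Uniform ultimate bounds.}
Let $\bar x=\min(\limsup x_k+vT,\ v/a_r)$. After discarding initial pulses, all $x_j\le\bar x$. There are arbitrarily large $k$ with $x_{k+1}\ge\bar x-2vT$. For such $k$ and all $j\le k$, the pool balance gives
\[
\lambda_j+\dots+\lambda_k\le x_j-x_{k+1}+v(t_{k+1}-t_j)\le v(3T_k+t_k-t_j).
\]
Since $h(t)\le c\int_t^\infty\e^{-as/2}ds$, for large $k$ this implies
\[
y_k\le v+c\int_0^\infty\e^{-as/2}\,v(3T_k+s)\,ds\le cv(1+T_k).
\]
But $T_k\le T+Ly_k$ and $vL\le\kappa_0T$. For small $T$, we get $y_k\le cv$ and $T_k\le cT$. Both $\lambda_k$ and $\bar x-x_k$ are at most $3vT_k$, so
\[
F(\bar x,0)\le\lambda_k+(\bar x-x_k)+Ky_k\le cvT .
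\]
Hence every dose is at most $cvT$. After discarding more pulses, $|X(t)|\le cv$ for all $t$. The same bound holds on the 1-cycle.

We may thus take $J=[0,cv]$. On this interval, $T\le\Phi\le cT$ and $\Phi\le\Psi\le\Phi+cT^2$. By~\eqref{eq:Gslope}, Lemma~\ref{lem:popov} applies with $\nu=c$.

\paragraph{A second use of the storage function.}
Apply Lemma~\ref{lem:V} to $U=F-G^*\Psi$. Its slope in $\theta\in J$ is at most $K+vL(1+cT)$, so we may take $\kappa=\kappa_1T$. In this proof, put
\[
u_k=U(x_k,y_k)=\Psi(y_k)\omega_k,\qquad u_k^+=U(x_{k+1},y_k)=\Psi(y_k)\omega_k^+ .
\]
By~\eqref{eq:rate}, $x_{k+1}-x^*=\e^{-a_rT_k}(x_k-x^*-u_k)$. We claim that
\begin{equation}\label{eq:V2}
V(x_k)-V(x_{k+1})\ge u_ke_k+\frac{u_k^2-|u_k|\,|u_k-u_k^+|}{\kappa}.
\end{equation}
By symmetry, assume $u_k\ge0$, and let $m=\min(u_k,u_k^+)$. It suffices to bound the left side below by $u_k(e_k+m/\kappa)$.

If $x_k-u_k\ge x^*$, then $x^*\le x_{k+1}\le x_k-u_k$. So $V(x_{k+1})\le V(x_k-u_k)$ and $U(\cdot,y_k)\ge m$ on $[x_k-u_k,x_k]$. The bound follows from~\eqref{eq:V}.

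Otherwise, $x_k-u_k\le x_{k+1}\le x^*$. Let $\xi=\min(x_k,x_{k+1})$ and $\sigma=x_k-\xi\in[0,u_k]$. Then $U(\xi,y_k)=m$ and $V(x_{k+1})\le V(\xi)$, so~\eqref{eq:V} gives the lower bound $\sigma(e_k+m/\kappa)$. If $\sigma=u_k$, we are done. If $\sigma<u_k$, then $0<u_k-\sigma\le m\le U(x^*,y_k)$. This forces $e_k<0$ and $m\le-\kappa e_k$, so $\sigma$ may be replaced by $u_k$. Thus~\eqref{eq:V2} holds.

\paragraph{The cascade.}
We have
\[
Z_{k+1}=\e^{AT_k}(Z_k+Bu_k)+D(T_k),\qquad D(t)=\e^{At}\bigl(X^*+BG^*\psi(t)\bigr)-X^* .
\]
The equation $D(T^*)=0$ implies
\begin{equation}\label{eq:AX}
AX^*+BG^*=O(vT).
\end{equation}
Hence $D'(t)=O(vT)$ for $0\le t\le cT$, and $|D(T_k)|\le cvTL|e_k|\le cT^2|e_k|$. With $r_k=|Z_k|+|\omega_k|$, we obtain
\begin{equation}\label{eq:euler}
Z_{k+1}=Z_k+T_k(AZ_k+B\omega_k)+O(T^2)r_k .
\end{equation}
Moreover, $|T_k-T_{k-1}|\le L|y_k-y_{k-1}|\le cLvT\le cT^2$. Since $CB=0$, it follows that
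\begin{equation}\label{eq:dy}
y_k-y_{k-1}=T_kCAZ_k+O(T^2)r_{k-1}.
\end{equation}

\paragraph{Convergence.}
Write $p(s)=\det(sI-A)=s^3+p_2s^2+p_1s+p_0$ and $\tau=p_2/p_1$. Then $b\kappa_H=p_1p_2-p_0$, and direct computation gives, for real $\Omega$,
\[
1+\kappa_H\operatorname{Re}\frac{(1+\mathrm i\tau\Omega)\,b}{p(\mathrm i\Omega)}=\frac{(\Omega^2-p_1)^2(\Omega^2+\tau p_0)}{|p(\mathrm i\Omega)|^2}\ge0 .
\]
This is the classical fact that Popov's criterion is exact for a third-order cascade. Consequently, $\operatorname{Re}[(C+\tau CA)(\mathrm i\Omega I-A)^{-1}B]+1/\kappa_1>0$ for all $\Omega\in\R\cup\{\infty\}$. Since $A$ is Hurwitz, the strict Kalman--Yakubovich--Popov lemma~\cite{Rantzer} gives $P=P^\top$ and $\varepsilon>0$ such that, for all $Z$ and $\omega$,
\[
2Z^\top P(AZ+B\omega)\le\omega(CZ+\tau CAZ)+\omega^2/\kappa_1-\varepsilon(|Z|+|\omega|)^2 .
\]
Combine this with~\eqref{eq:euler}, \eqref{eq:dy} and the inequality $T_k\omega_k^2/\kappa_1\le u_k^2/\kappa$:
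\[
Z_{k+1}^\top PZ_{k+1}-Z_k^\top PZ_k\le u_ke_k+\frac{u_k^2}\kappa+\tau\omega_k(y_k-y_{k-1})-\varepsilon Tr_k^2+cT^2(r_k^2+r_{k-1}^2).
\]
The loss term in~\eqref{eq:V2} satisfies
\[
\frac{|u_k|\,|u_k-u_k^+|}\kappa\le cT|\omega_k|\,|\omega_k-\omega_k^+|\le\frac{\tau(\omega_k-\omega_k^+)^2}{2\nu}+cT^2\omega_k^2 .
\]
Sum over $k$, and use~\eqref{eq:V2} together with Lemma~\ref{lem:popov} multiplied by $\tau$. This gives $(\varepsilon T-cT^2)\|r\|_N^2\le\const$, which proves statement 1.

\paragraph{Sharpness.}
Let $\kappa_0>\kappa_H$. Reducing $K$ and $L$, assume that $K+vL=\kappa_0T$. If $L=0$, take $T^*=T$. Otherwise, take $T^*\in(T,T+T^2)$ close to $T$. For a large number $x^*$, set
\[
a_r=v/(x^*)^2,\qquad\lambda^*=(v-a_rx^*)\psi(T^*),\qquad y^*=\lambda^*\sum_{n\ge1}h(nT^*).
\]
Choose an admissible $\Phi\le2T$ with $\Phi(y^*)=T^*$ and $\Phi'(y^*)=L$. Let
\[
F(\xi,\theta)=\frac{\xi}{\xi+\sqrt{x^*}}\,F_0(\theta),
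\]
where $0<F_0\le3vT$, $-K\le F_0'\le0$, $F_0'(y^*)=-K$, and $F(x^*,y^*)=\lambda^*$. For large $x^*$, this triple belongs to the class and has the prescribed 1-cycle. Solutions starting near it satisfy $x_k\le v/a_r$ and $|X_k|\le cv$.

Along these solutions, as $x^*\to\infty$, we have uniformly $\partial x_{k+1}/\partial x_k\to1$ and $\partial X_{k+1}/\partial x_k\to0$, while $\partial x_{k+1}/\partial X_k$ stays bounded. The remaining block of the Jacobian is
\[
\partial X_{k+1}/\partial X_k=\e^{AT_k}(I+F_\theta BC)+\Phi'(y_k)AX_{k+1}C=I+O(T).
\]
By~\eqref{eq:AX}, at the 1-cycle this block equals $I+T(A-\kappa_0BC)+O(T^2)$ for large $x^*$. The matrix $A-\kappa_0BC$ has an eigenvalue with positive real part. Thus, for small $T$ and then large $x^*$, the 1-cycle has a multiplier outside the unit circle. In addition, all iterates of the return map are local diffeomorphisms on a neighborhood of the fixed point.

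By the center-stable manifold theorem~\cite[Theorem III.7]{Shub}, an orbit converging to this fixed point eventually lies on a fixed manifold of positive codimension. The preimages of that manifold under the iterates have measure zero in the neighborhood. So almost every solution starting there fails to converge to the 1-cycle.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:freq}}

\paragraph{Convergence.}
Let $L\le1$. Here $c$ and the constants in $O(\cdot)$ depend only on the cascade, $K$, $T$, $a_r$, and the upper bound $v$ on the replenishment rate. Since $\lambda_k\le v/a_r$, we may assume that $|X_k|\le c$. Hence $T_k$ and $T^*$ are $T+O(L)$. With $r_k=|Z_k|+|d_k|$,
\[
Z_{k+1}=\e^{AT}(Z_k+Bd_k)+O(L)r_k .
\]
Let $(Hd)_k=\sum_{j<k}h((k-j)T)d_j$. For small $L$, it follows that
\begin{equation}\label{eq:pert}
\|r\|_N\le c\|d\|_N+\const,\qquad\|e-Hd\|_N\le cL\|d\|_N+\const .
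\end{equation}

In Lemma~\ref{lem:circle}, $u_k=d_k+O(L)r_k$ and $\kappa=K+O(L)$. In Lemma~\ref{lem:popov}, $\Psi(0)\omega_k=d_k+O(L)r_k$, and~\eqref{eq:Gslope} allows $\Psi(0)\nu=K+O(L)$. Also,
\[
(\omega_k-\omega_{k-1}^+)^2+(\omega_{k-1}-\omega_{k-1}^+)^2\ge\tfrac12(\omega_k-\omega_{k-1})^2=\omega_k(\omega_k-\omega_{k-1})-\tfrac12(\omega_k^2-\omega_{k-1}^2).
\]
Put $w_k=2Ke_k+d_k$. The two lemmas show that each of the sums
\[
\sum_{k=1}^Nd_kw_k,\qquad\sum_{k=1}^Nd_k(w_k-w_{k-1})
\]
is at most $cL\|d\|_N^2+\const$. The same holds for their convex combination $\sum_{k=1}^Nd_k(w_k-qw_{k-1})$.

On the other hand, let $\varepsilon>0$ be the minimum of the left side of~\eqref{eq:JL}. By~\eqref{eq:pert} and Parseval's identity for the truncated sequence $d$, this combination is at least
\[
(\varepsilon-cL)\|d\|_N^2-\const\cdot(1+\|d\|_N).
\]
For small $L$, we obtain $d\in\ell^2$, and then $e\in\ell^2$ by~\eqref{eq:pert}.

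\paragraph{The sharpness test.}
We have $H(z)=C\e^{AT}(zI-\e^{AT})^{-1}B$, so $H(-1)=-\eta$ and $H(0)=-CB=0$. Comparing coefficients gives
\[
1+\frac{H(z)}\eta=\frac{(z+1)(z+\rho_1)(z-\rho_2)}{(z-q_1)(z-q_2)(z-q_3)} .
\]
By conjugation, it suffices to consider $1/z=-\e^{\mathrm it}$ with $0\le t\le\pi$. Then
\[
\Bigl(1-\frac{q_1}z\Bigr)\Bigl(1+\frac{H(z)}\eta\Bigr)=\frac{(1-\e^{\mathrm it})(1-\rho_1\e^{\mathrm it})(1+\rho_2\e^{\mathrm it})}{(1+q_2\e^{\mathrm it})(1+q_3\e^{\mathrm it})}.
\]
This vanishes at $t=0$. For $t>0$, the first factor in the numerator has argument $(t-\pi)/2$. For $0<\rho<1$, bounding the derivative in $t$ gives
\[
-\frac{\rho t}{1-\rho}\le\arg(1-\rho\e^{\mathrm it})\le0,\qquad0\le\arg(1+\rho\e^{\mathrm it})\le\frac{\rho t}{1+\rho}\le\frac\pi2 .
\]
By~\eqref{eq:test}, the total argument lies in $[-\pi/2,\pi/2]$. Thus $(1-q_1/z)(1+H/\eta)$ has nonnegative real part on the unit circle. Finally,
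\[
1+2KH=(1-2K\eta)+2K\eta\,(1+H/\eta)
\]
and $\operatorname{Re}(1-q_1/z)>0$. Hence~\eqref{eq:JL} holds whenever $2K\eta<1$.\hfill$\blacksquare$

\end{document}
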